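# Can Generative Models Be Validated on Contaminated Data? A Sharp Real-Data Threshold under Recursive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are compared and tuned on data held out at random from their corpus. Once that corpus contains the output of earlier models, the choice made at one iteration creates evidence that is used at the next. We determine how much real data makes this loop safe. Suppose that arbitrary black-box generators are mixed by held-out likelihood, and that the reverse Kullback–Leibler error of each mixture is at most $\kappa$ times its forward error. For every $\kappa>1$, the critical real-data fraction is exactly $\kappa/(1+\kappa)$. Above it, the cumulative risk obeys the same oracle inequality as on clean data, up to a constant factor. Below it, a wrong generator can be kept forever, even though the true distribution is offered as a candidate. Selecting the single best candidate is unsafe at every real-data fraction below one. Mixing on the most recent data is safe at every positive fraction.

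## 1. Introduction

Text and images produced by one generation of models now enter the corpora from which the next generation learns. Wang, Niu and Li (2026) model this as contaminated recursive training (CRT). In CRT, real and synthetic samples accumulate together, and a fraction $\alpha$ of each new batch is real. They conclude that a learner with clean rate $t^{-p}$ converges at rate $t^{-\min(p,\alpha)}$, up to logarithms, so that any positive fraction of real data is enough.

That conclusion starts from a learner that has already been chosen and tuned. In their kernel density experiments, for example, the bandwidth follows a schedule fixed in advance. In practice, such choices are made by shuffling the corpus, holding out part of it, and comparing held-out likelihoods. This is also how a developer learns whether a new model is better than an old one. The held-out data, however, are as contaminated as the rest. This raises our first question: *can validation on a contaminated corpus still recognize a good generator?*

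The difficulty is dependence. A synthetic point can be predicted from the training points that produced it. After shuffling, those older points can also be predicted from the synthetic one. A candidate may therefore earn credit for predicting *real* held-out data from their descendants. If it is deployed, it creates more descendants and earns more credit. Hence our second question: *can an early mistake defend itself forever against a perfect competitor?*

We answer both questions without assumptions on how the candidates are trained. The answer depends on the ratio $\kappa$ of reverse to forward Kullback–Leibler (KL) error.

| Held-out data | Use of the candidates | Safe for all candidates with ratio at most $\kappa$? |
|---|---|---|
| random | mix by likelihood | yes if $\alpha>\frac{\kappa}{1+\kappa}$, no if $\alpha<\frac{\kappa}{1+\kappa}$ |
| random | select the best | no, for every $\alpha<1$ |
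| most recent | mix by likelihood | yes, for every $\alpha>0$ |

The first row is the main result. Its critical value tends to $1/2$ as $\kappa\downarrow1$ and to $1$ as $\kappa\to\infty$. Without some control of $\kappa$, no fixed fraction of real data makes a random hold-out safe.

Section 2 discusses earlier work. Section 3 establishes the threshold, Section 4 treats the other two rows, and Section 5 describes limitations. Complete proofs are in the Appendix.

## 2. Previous Work

Related work falls into three groups: recursion without fresh real data, recursion with fresh real data, and the theory of validation.

Without fresh data, Shumailov et al. (2024) show collapse when each model trains on its predecessor's output. Bertrand et al. (2024) and Gerstgrasser et al. (2024) show that retaining real data stabilizes parametric models. Barzilai and Shamir (2025) prove consistency of iterated maximum likelihood for regular families and construct irregular families that collapse.

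With fresh data, positive results are known for discrete distributions (Kanabar and Gastpar, 2025; Bakshi and Chakraborty, 2026), Gaussians (Turgeman and Tirer, 2026), and population-level retraining (Hardt, 2026). In classification, Amin et al. (2026) show that repeated empirical risk minimization can stall when synthetic labels are the majority. They, and Wang and Zhang (2026), give learners that succeed by using the order of arrival. Wang, Niu and Li (2026) treat general learners in a convex metric and list KL-based objectives as an open direction. Their argument applies the clean guarantee to the corpus as if it were an i.i.d. sample from its average distribution. The effect studied here comes from the dependence that this step omits.

Mixing densities by held-out likelihood is known as deleted interpolation (Jelinek and Mercer, 1980) or stacking (Smyth and Wolpert, 1999). Oracle inequalities for aggregating densities are classical for i.i.d. data (Yang, 2000; Rigollet and Tsybakov, 2007). It is also well known that dependence and duplicates bias validation (Chu and Marron, 1991; Lee et al., 2022). The preprint *Déjà Vu in the Loss Curve?* (2026) points out that test data can reach a model through the output of other models. To our knowledge, no previous work gives a guarantee or a threshold for the closed loop, in which validation itself determines the future leakage.

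## 3. Recursive Training with a Random Hold-out

Let $P_0$ be the target distribution, with density $p_0$. For a generator $P$, write
$$F(P)=\mathrm{KL}(P_0\,\|\,P),\qquad R(P)=\mathrm{KL}(P\,\|\,P_0).$$
The forward error $F$ is the excess log-loss on real data. The reverse error $R$ is large when $P$ often generates what $P_0$ rarely does.

**Definition 3.1 (CRT; Wang, Niu and Li, 2026).** Fix integers $m_1,m_2\ge1$, and let $\alpha=m_1/(m_1+m_2)$ and $\beta=1-\alpha$. The corpus $\mathcal C_0$ consists of $m_1$ i.i.d. draws from $P_0$. At iteration $t\ge0$, a generator $\widehat P_t$ is computed from $\mathcal C_t$. The next corpus $\mathcal C_{t+1}$ adds a sample $X_{t+1}$ of $m_1$ fresh draws from $P_0$ and a sample $Y_{t+1}$ of $m_2$ fresh draws from $\widehat P_t$. We write $n_t=|\mathcal C_t|$.

**Definition 3.2 (Mixing on a random hold-out).** Fix deterministic sizes $1\le v_t\le n_t$ and $K_t\ge2$, and an integer pseudo-count $c\ge1$. The generator $\widehat P_t$ is computed as follows.

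1. **Split.** Draw a uniformly random subset $V_t$ of $v_t$ corpus points, afresh at each iteration. Let $S_t$ be the remaining points.
2. **Train.** Arbitrary measurable procedures map the unordered set $S_t$ to candidate densities $p_{t,1},\dots,p_{t,K_t}$ whose sum is everywhere positive. The procedures may depend on $t$ and on independent random seeds. The mixtures $p_{t,\lambda}=\sum_j\lambda_jp_{t,j}$ form the *menu*.
3. **Mix.** Deploy the mixture $\widehat p_t$ whose weights maximize
$$\sum_{z\in V_t}\log p_{t,\lambda}(z)+c\sum_{j\le K_t}\log\lambda_j .$$

The *oracle risk* is $F_t^*=\min_\lambda F(p_{t,\lambda})$. It is the risk attainable from the same candidates with unlimited clean validation data.

Theorem 3.4 also allows a more general menu. This is any affine family of densities indexed by a bounded polytope $\{\lambda:L_j(\lambda)\ge0,\ j\le K_t\}$, with the densities positive for interior $\lambda$. The penalty is then $c\sum_j\log L_j(\lambda)$.

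**Comparison to prior settings.** The data arrive exactly as in CRT, and the pipeline sees neither source labels nor timestamps. We do not assume that the candidates are stable, consistent, or confined to a fixed class. The simplest possible menu already shows that validation can cause collapse.

**Proposition 3.3 (The truth against a memorizer).** *Let $P_0$ be nonatomic and $v_t=\lfloor\sqrt{n_t}\rfloor$. Let the two candidates be $P_0$ and the empirical distribution of $S_t$, with densities taken relative to $P_0$ plus counting measure on $S_t$. Then*
$$\mathrm{TV}(\widehat P_t,P_0)\longrightarrow\frac{(1-2\alpha)_+}{1-\alpha}\qquad\text{in probability.}$$

The factor $2$ appears because copying a unique point makes two points predictable: the copy and the original. More elaborate candidates can do better than two for one. The following assumption limits how much better.

**Assumption 1 (Bounded asymmetry).** Every generator $P$ that the pipeline can output satisfies $R(P)\le\kappa F(P)$.

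If every candidate satisfies $p_{t,j}\le Bp_0$, the assumption holds with $\kappa=1+\log B$ (Appendix A.4). It requires no lower bound on the densities.

**Theorem 3.4 (Oracle inequality above the threshold).** *Suppose Assumption 1 holds and $\alpha>\kappa/(1+\kappa)$. Choose $c\ge5m_1$ large enough that*
$$\Delta:=1-\frac{\kappa\beta}{\alpha}-\frac{2m_1}{c}>0 .$$
*Then, for every target, all candidates and every $T$,*
$$\sum_{t<T}\mathbb E F(\widehat P_t)\le\frac1\Delta\sum_{t<T}\Big(\mathbb E F_t^*+\frac{2cK_t}{v_t}\Big).$$

On clean data the same proof gives this bound with $\beta=0$, so contamination changes only the leading constant. In the proof, each synthetic point adds $R(\widehat P_t)$ nats to a budget for misleading the validation. Each real point removes about $F(\widehat P_t)$ nats from it. The threshold is the point at which $\alpha F=\beta R$ becomes possible.

The theorem gives an unconditional rate whenever the menu contains a good approximation of the target.

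**Corollary 3.5 (Black boxes do not spoil the clean rate).** *Let $p_0$ be $s$-Hölder on $[0,1]^d$, with $0<s\le1$ and $1/B\le p_0\le B$ for some $B>1$. Let $\kappa=1+2\log B$, and let $\alpha$ and $c$ be as in Theorem 3.4. Take $v_t=\lceil n_t/2\rceil$. Let the menu be the convex hull of*

- *a fixed number of arbitrary candidates with densities at most $B$, and*
- *all histograms bounded by $B$ on a regular grid of $k_t\asymp n_t^{d/(2s+d)}$ cubes.*

*Then $T^{-1}\sum_{t<T}\mathbb EF(\widehat P_t)\lesssim T^{-2s/(2s+d)}$.*

This is the clean minimax rate. We next show that the threshold cannot be lowered for any value of $\kappa>1$.

**Theorem 3.6 (Permanent error below the threshold).** *Let $\kappa>1$, $\alpha<\kappa/(1+\kappa)$, $c\ge1$ and $\varepsilon>0$. Let $P_0$ be nonatomic, and suppose $v_t/\log t\to\infty$ and $v_t/t\to0$. There are a training procedure, called the rival, and a time $t_0$ with the following properties. Offer only the rival before $t_0$, and offer both the rival and $P_0$ from $t_0$ onward. Then:*

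1. *For every training set, every mixture of the rival and $P_0$ satisfies $R\le\kappa F$.*
2. *With probability at least $1-\varepsilon$, the weight given to $P_0$ tends to zero and $\liminf_tF(\widehat P_t)>0$.*

Here the oracle risk is exactly zero from $t_0$ onward. The real data are unbiased and keep arriving. The early generator nevertheless survives, because it keeps producing the evidence by which it beats the truth.

## 4. Selection and Chronological Hold-outs

A common alternative to Step 3 is to deploy the single candidate with the largest held-out likelihood. For this rule, Assumption 1 concerns only the candidates themselves, and it gives no protection.

**Theorem 4.1 (Selection has no safe real-data fraction).** *Let $\kappa>1$, $\alpha<1$ and $\varepsilon>0$, and let $P_0$ and $v_t$ be as in Theorem 3.6. There are a rival satisfying $R\le\kappa F$ for every training set and a time $t_0$ such that the following holds. If the candidates are offered as in Theorem 3.6, then with probability at least $1-\varepsilon$ selection rejects $P_0$ at every $t\ge t_0$, and $\liminf_tF(\widehat P_t)>0$.*

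Changing Step 1 instead removes the threshold. Following the prequential principle (Dawid, 1984), we hold out the newest data, which have no descendants in the training set.

**Theorem 4.2 (A chronological hold-out is always safe).** *Let $\alpha>0$ and $c\ge1$. In Definition 3.2, for all large $t$, let $V_t$ consist of the last $w_t$ batches $X_s\cup Y_s$, where $1\le w_t\le\alpha t/4$. Suppose that*
$$\epsilon_t:=\mathbb EF_t^*+\frac{K_t\log^2(v_t+K_t)}{v_t}$$
*is finite for every $t$. If $\epsilon_t\to0$, then $\mathbb EF(\widehat P_t)\to0$. If $\epsilon_t\lesssim t^{-p}$ with $0<p\le1$, then $\mathbb EF(\widehat P_t)\lesssim t^{-p}$.*

Assumption 1 is not needed here. The chronological hold-out contains the same synthetic fraction as the random one. The failure in Theorem 3.6 is therefore caused by shuffling.

## 5. Discussion and Future Work

A steady supply of real data does not by itself protect a pipeline that tunes itself. With a random hold-out, a guarantee for arbitrary candidates requires the ratio of real to synthetic data to be at least the ratio of reverse to forward error. Recording arrival times removes this requirement, and it does not involve detecting synthetic content.

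The threshold is a worst-case statement. The rival that attains it is artificial, and its limiting error may be small. Proposition 3.3 shows a large effect for a natural candidate, but how close neural generators come to the worst case is an empirical question.

Several cases remain open. We do not settle the boundary $\alpha=\kappa/(1+\kappa)$. Our lower bounds use a vanishing hold-out fraction, and the threshold for a fixed fraction may be lower. Theorem 3.4 controls cumulative risk rather than each iterate. Finally, it assumes that candidates are retrained from $S_t$, so it does not cover warm starts.

# Appendix

Appendix A proves Proposition 3.3, Theorem 3.4 and Corollary 3.5. Appendix B proves Theorems 3.6 and 4.1, and Appendix C proves Theorem 4.2. Throughout, we use
$$\phi_F(u)=u-\log(1+u),\qquad\phi_R(u)=(1+u)\log(1+u)-u .$$
If $dP/dP_0=1+u$, then $F(P)=\int\phi_F(u)\,dP_0$ and $R(P)=\int\phi_R(u)\,dP_0$.

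## A. Random Hold-out: Theoretical Details and Proofs

### A.1 Proof of Proposition 3.3

If $S_t$ is empty, deploy $P_0$. Otherwise the two candidates are mutually singular. The weight of the memorizer is therefore
$$\lambda_t=\frac{N_t+c}{v_t+2c}=\mathrm{TV}(\widehat P_t,P_0),$$
where $N_t$ counts the points of $V_t$ that have a copy in $S_t$.

Let $D_t$ count the corpus points whose value occurs at least twice, and put $d_t=D_t/n_t$. Write $\mathbb E_t$ for expectation given the history before the split at $t$. A specified copy of a held-out point is also held out with probability at most $v_t/n_t$. Hence $\lambda_t-d_t\to0$ in probability, and
$$\big(1-O(t^{-1/2})\big)d_t\le\mathbb E_t\lambda_t\le d_t+O(t^{-1/2}).$$

Copying a unique point increases $D_t$ by two, and copying any other point increases it by one. Thus
$$\mathbb E_t[D_{t+1}-D_t]=m_2\big(2-d_t+O(t^{-1/2})\big)\mathbb E_t\lambda_t,$$
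which gives
$$\mathbb E_t[d_{t+1}-d_t]=t^{-1}d_t(2\beta-1-\beta d_t)+O(t^{-3/2}).$$
The increments of $d_t$ are $O(1/t)$. A bounded scalar stochastic approximation with such increments, a summable remainder, and a continuous drift with finitely many zeros converges almost surely to one of those zeros (Pemantle, 2007, §2.4). The only possible limits are $0$ and, when $\beta>1/2$, $(2\beta-1)/\beta$.

It remains to exclude $0$ when $\beta>1/2$. A sum of bounded nonnegative adapted variables is almost surely asymptotic to the sum of their conditional means whenever the latter diverges (Freedman, 1973). Since $\lambda_t\gtrsim t^{-1/2}$, this gives $D_t\to\infty$. On the event $d_t\to0$, the increments of $\log(1+D_t)$ then have conditional mean at least $(2\beta-o(1))/t$. The same result gives $D_t\ge t^{2\beta-o(1)}$, which contradicts $D_t\le n_t$. ∎

### A.2 A deterministic leave-out inequality

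The next lemma holds for every data set, so dependence in the corpus cannot affect it. The use of leverage scores follows standard leave-one-out analyses; see, for example, Mourtada and Gaïffas (2022).

**Lemma A.1.** *Fix a menu with $K$ constraints, a member $q$ of it, and points $z_1,\dots,z_{v+b}$. Let $c\ge5b$ and $\theta=1-2b/c$. Let $I$ be a uniformly random set of $b$ indices, and let $\widehat p_I$ be the mixture fitted on the other $v$ points. Then*
$$\mathbb E\prod_{i\in I}\Big(\frac{q(z_i)}{\widehat p_I(z_i)}\Big)^{\theta}\le\exp\Big(\frac{2bcK}{v}\Big).$$

*Proof.* **Step 1: Optimality conditions.** Parametrize the polytope so that it has nonempty interior in $\mathbb R^r$. Write each affine function as $\lambda\mapsto\langle(1,\lambda),a\rangle$. Let $a_i$ represent $\lambda\mapsto p_\lambda(z_i)$. Add $c$ copies of each constraint $L_j$ as *pseudo-points*, and let $U$ index all $v+b+Kc$ vectors. By Farkas' lemma, each $a_i$ is a nonnegative combination of the constraint vectors. These span $\mathbb R^{r+1}$, so $r+1\le K$.

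For $U'\subseteq U$ containing all pseudo-points, let $\lambda_{U'}$ be the fitted parameter, which is interior. Put $\gamma_{U'}=|U'|(1,\lambda_{U'})$. The first-order condition is
$$\sum_{i\in U'}\frac{a_i}{\langle\gamma_{U'},a_i\rangle}=(1,0,\dots,0).\tag{1}$$
Let $\omega$ be the parameter of $q$. Pairing (1) with $(1,\omega)$ gives a sum of nonnegative terms equal to one. Keeping only the data terms, or only the copies of one constraint, shows that for any $c\ge1$ a mixture $\widehat p$ fitted on a set $V$ of $v$ points satisfies
$$\sum_{z\in V}\frac{q(z)}{\widehat p(z)}\le v+Kc,\qquad\widehat p\ge\frac{c}{v+Kc}\,q.\tag{2}$$
In the simplex case, each fitted weight is likewise at least $c/(v+Kc)$.

**Step 2: The effect of deleting $I$.** Put $\gamma=\gamma_U$ and $\gamma'=\gamma_{U\setminus I}$, and define
$$u_i=\frac{a_i}{\langle\gamma,a_i\rangle},\qquad d_i=\langle\gamma-\gamma',u_i\rangle .$$
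Then $\langle\gamma',a_i\rangle=(1-d_i)\langle\gamma,a_i\rangle$, so $d_i<1$. By (1), $\sum_Uu_i=\sum_{U\setminus I}u_i/(1-d_i)$. Pairing this with $\gamma-\gamma'$ gives
$$\sum_{i\in I}d_i=\sum_{i\in U\setminus I}\frac{d_i^2}{1-d_i}.\tag{3}$$
Every $u_i$ is a convex combination of the pseudo-point vectors $u_j$. Hence $D=\max_U|d_i|$ is attained at a pseudo-point, and so at $c$ indices outside $I$. Equation (3) gives $cD^2/(1+D)\le bD$, whence $D\le1/4$. Writing $A=\sum_I|d_i|$, we also obtain from (3) that
$$Q:=\sum_Ud_i^2\le(1+2D)A\le\tfrac32A .$$

Let $\Sigma=\sum_Uu_iu_i^\top$ and $h_i=u_i^\top\Sigma^{-1}u_i$. These do not depend on $I$, and $\sum_Uh_i=r+1\le K$. A vector repeated $c$ times has $h_i\le1/c$, so by convexity $h_i\le1/c$ for all $i$. Cauchy–Schwarz gives $d_i^2\le h_iQ$ and then $A^2\le bQ\sum_Ih_i$. Therefore $A\le\frac32b\sum_Ih_i$, and
$$\prod_{i\in I}(1-d_i)^{-1}\le e^{4A/3}\le\exp\Big(2b\sum_{i\in I}h_i\Big).$$

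**Step 3: Averaging over $I$.** Put $r_i=(v+Kc)\langle(1,\omega),u_i\rangle$. Then $q(z_i)/\widehat p_I(z_i)=r_i/(1-d_i)$, and $\sum_ir_i\le v+Kc$ by (1). The product in the lemma is thus at most $\prod_Ir_i^\theta e^{2bh_i}$. By the weighted AM–GM inequality and $ch_i\le1$,
$$r_i^\theta e^{2bh_i}=r_i^\theta(e^{ch_i})^{1-\theta}\le\theta r_i+(1-\theta)(1+2ch_i)=:y_i .$$
The mean $\bar y$ over the $v+b$ data points is at most $1+(\theta c+4b)K/v\le1+2cK/v$. Maclaurin's inequality states that $\mathbb E\prod_Iy_i\le\bar y^{\,b}$ for nonnegative $y_i$. This proves the lemma. ∎

### A.3 Proof of Theorem 3.4

We may assume that $\mathbb EF_t^*<\infty$ for all $t<T$. Let $q_t$ be a measurable minimizer of $F$ over the menu. Given the seeds, it depends only on $S_t$. By (2), $\mathbb EF(\widehat P_t)<\infty$, and by Assumption 1, $\mathbb ER(\widehat P_t)<\infty$. With $\theta=1-2m_1/c$, define
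$$G_t=\prod_{x\in X_{t+1}}\Big(\frac{q_t(x)}{\widehat p_t(x)}\Big)^\theta .$$

**Step 1: Running a clean corpus backward.** Let $\mathbb E^0$ refer to the experiment in which the same pipeline is run but every $Y_t$ is drawn from $P_0$. We condition on the seeds and argue backward in time, as in the validity proof for online conformal prediction (Vovk et al., 2005).

Let $\mathcal G_t$ be generated by the unordered corpus $\mathcal C_t$, the batches $(X_s,Y_s)_{s>t}$, and the unordered sets $(S_s,V_s)_{s\ge t}$. Then $G_s$ is $\mathcal G_{t+1}$-measurable for $s>t$.

The joint law of the stream and the later unordered splits is invariant under permutations of the first $n_{t+1}$ points. Hence, given $\mathcal G_{t+1}$, the tuple $(S_t,V_t,X_{t+1},Y_{t+1})$ is a uniformly random partition of $\mathcal C_{t+1}$ with the prescribed sizes. Conditioning further on $S_t$ and $Y_{t+1}$ fixes the menu and $q_t$. It leaves $X_{t+1}$ a uniform $m_1$-subset of $V_t\cup X_{t+1}$. Lemma A.1 therefore gives
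$$\mathbb E^0[G_t\mid\mathcal G_{t+1}]\le\exp(2m_1cK_t/v_t).$$
Applying this for $t=0,1,\dots,T-1$ in turn yields
$$\mathbb E^0\prod_{t<T}G_t\le\exp\Big(2m_1c\sum_{t<T}\frac{K_t}{v_t}\Big).$$

**Step 2: Changing measure.** The clean experiment and CRT differ only in the conditional law of each $Y_{t+1}$. Since $\widehat p_t>0$,
$$\mathbb E\Big[\prod_{t<T}G_t\prod_{y\in Y_{t+1}}\frac{p_0(y)}{\widehat p_t(y)}\Big]=\mathbb E^0\prod_{t<T}G_t .$$
Under CRT, $\mathbb E\log G_t=\theta m_1\mathbb E[F(\widehat P_t)-F_t^*]$. The logarithm of each synthetic factor has mean $-\mathbb ER(\widehat P_t)$. All these logarithms are integrable because the expected divergences are finite. Jensen's inequality gives
$$\theta m_1\sum_{t<T}\mathbb E\big[F(\widehat P_t)-F_t^*\big]\le m_2\sum_{t<T}\mathbb ER(\widehat P_t)+2m_1c\sum_{t<T}\frac{K_t}{v_t}.$$
Finally, use $R\le\kappa F$, divide by $m_1$, and note that $\theta\le1$ and $\theta-\kappa m_2/m_1=\Delta$. ∎

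### A.4 Bounded ratios and proof of Corollary 3.5

For $-1<u\le0$ we have $\phi_R''(u)\le\phi_F''(u)$, and so $\phi_R(u)\le\phi_F(u)$. For $u\ge0$ and $L=\log(1+u)$,
$$(1+L)\phi_F(u)-\phi_R(u)=2(e^L-1-L)-L^2\ge0.\tag{4}$$
Thus $p\le Bp_0$ implies $R\le(1+\log B)F$. Sason and Verdú (2016) give sharp bounds of this type.

In the corollary, let $\lambda_j$ be the weights of the black boxes and $\mu_l$ the histogram masses, with total sum one. The constraints are $\lambda_j\ge0$ and $0\le\mu_l\le(B/k_t)\sum_{l'}\mu_{l'}$. Hence $K_t=O(k_t)$. Every member of the menu is at most $B\le B^2p_0$, so Assumption 1 holds.

The cellwise average $\bar p_0$ of $p_0$ is in the menu. Therefore
$$F_t^*\le\int\frac{(p_0-\bar p_0)^2}{\bar p_0}\lesssim k_t^{-2s/d}.$$
Both terms in Theorem 3.4 are then $O(n_t^{-2s/(2s+d)})$, and averaging over $t$ proves the corollary. ∎

## B. Lower Bounds: Theoretical Details and Proofs

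The rival plants checksums in small groups of points. One synthetic point completes a checksum, after which every member of the group can be predicted from the others. A *profile* $f$ specifies how the planting strength varies over time. We first choose $f$ and then realize it within CRT.

### B.1 Choice of the profile

A profile is a nonzero, bounded, piecewise Lipschitz function $f\ge0$ that vanishes outside some $[x_0,x_1)$ with $0<x_0<x_1<\infty$. Let $Hf(x)=x^{-1}\int_0^xf$ be its Hardy average. For $\Phi_1(g)=1/g-1$ and $\Phi_2(g)=-\log g$, define
$$\mathcal I_j(f)=\int_0^\infty\big[(1+\beta Hf)\,\Phi_j(1+f)+f\big]\,dx,\qquad\rho_f(\lambda)=\frac{\int\phi_R(\lambda f)\,dx}{\int\phi_F(\lambda f)\,dx}.$$
Explicitly,
$$\mathcal I_1(f)=\int\frac{f\,(f-\beta Hf)}{1+f}\,dx,\qquad\mathcal I_2(f)=\int\big[\phi_F(f)-\beta Hf\log(1+f)\big]\,dx .$$

**Lemma B.1.** *Let $\kappa>1$.*

*(a) If $\alpha<\kappa/(1+\kappa)$, some profile has $\mathcal I_1(f)<0$ and $\sup_{0<\lambda\le1}\rho_f(\lambda)<\kappa$.*

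*(b) For every $\alpha<1$, some profile has $\mathcal I_2(f)<0$ and $\rho_f(1)<\kappa$.*

*Proof.* For $1/2<\tau<1$, let $f_\infty(x)=x^{-\tau}$ and $f_L=f_\infty\mathbf 1_{[1/L,L)}$. As $L\to\infty$, $Hf_L$ increases to $f_\infty/(1-\tau)$. The integrals $F_\tau=\int\phi_F(f_\infty)$, $R_\tau=\int\phi_R(f_\infty)$ and $\int f_\infty^2/(1+f_\infty)$ are all finite. Put $s=1/\tau$. Substituting $u=x^{-\tau}$ and integrating by parts twice gives
$$\frac{R_\tau}{F_\tau}=\frac{\int_0^\infty u^{1-s}(1+u)^{-1}du}{\int_0^\infty u^{1-s}(1+u)^{-2}du}=\frac{\mathrm B(2-s,s-1)}{\mathrm B(2-s,s)}=\frac{\tau}{1-\tau},\tag{5}$$
where $\mathrm B$ is the Beta function.

(a) Choose $\tau$ with $\max(\alpha,1/2)<\tau<\kappa/(1+\kappa)$. By dominated convergence,
$$\mathcal I_1(f_L)\to\Big(1-\frac{1-\alpha}{1-\tau}\Big)\int\frac{f_\infty^2}{1+f_\infty}\,dx<0,\qquad\rho_{f_L}(1)\to\frac\tau{1-\tau}<\kappa .$$
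Since $\phi_R''/\phi_F''=1+u$ is increasing, so is $\phi_R/\phi_F$, by the monotone form of l'Hôpital's rule. The ratio $\rho_{f_L}(\lambda)$ is the average of $\phi_R/\phi_F$ over $[\lambda L^{-\tau},\lambda L^\tau]$ with weight $\phi_F(u)u^{-1-s}$. It is therefore increasing in $\lambda$, and any large $L$ works.

(b) Fix $0<u_0<\kappa-1$. To the right of $L$, append to $f_L$ a plateau of height $u_0$. Choose its length so that it contributes $(1-\tau)^{-3/2}F_\tau$ to $\int\phi_F$, and call the result $f$. The plateau does not change $Hf$ on $[1/L,L)$. Using $u\log(1+u)=\phi_F(u)+\phi_R(u)$ and (5), we get
$$\limsup_{L\to\infty}\mathcal I_2(f)\le F_\tau\big[1+(1-\tau)^{-3/2}-\beta(1-\tau)^{-2}\big].$$
By (4) and (5), $\rho_f(1)\le1+u_0+(1-\tau)^{1/2}$. It suffices to take $\tau$ close to $1$ and then $L$ large. ∎

### B.2 Proof of Theorems 3.6 and 4.1

For Theorem 3.6, take $f$ from part (a) and $(\Phi,\mathcal I)=(\Phi_1,\mathcal I_1)$. For Theorem 4.1, take $f$ from part (b) and $(\Phi,\mathcal I)=(\Phi_2,\mathcal I_2)$. All densities are relative to $P_0$.

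**Step 1: The rival.** Let $k,J\ge2$ be integers and $a,\eta>0$ small numbers, all to be fixed in Step 2, with $a\|f\|_\infty\le1/2$. Put
$$h=\frac{\log(x_1/x_0)}{kJ},\qquad M_\ell=\lceil e^{\ell h}/J\rceil,\qquad\psi=\mathbf 1_{[0,a)}-a\ \text{ on }\mathbb R/\mathbb Z .$$
Since $P_0$ is nonatomic, we can give each point the following coordinates, all independent and uniform under $P_0$:

- a *lane* in $\mathbb Z/J\mathbb Z$;
- for each *level* $\ell\in\mathbb Z$, a *label* in $\{1,\dots,M_\ell\}$ and a *color* $y_\ell\in\mathbb R/\mathbb Z$.

A *cell* of level $\ell$ is the set of points in lane $\ell\bmod J$ with a given level-$\ell$ label. It has mass $\pi_\ell=1/(JM_\ell)$.

Put $x_\ell(t)=(n_te^{-\ell h})^k$, and call $\ell$ *active* at $t$ if $x_\ell(t)\in[x_0,x_1)$. Exactly $J$ consecutive levels are active, one in each lane. Each point thus lies in exactly one active cell. Call an active cell *armed* if it contains exactly $k-1$ points of $S_t$. For $z$ in an armed cell $Z$ of level $\ell$, set
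$$g_t(z)=1+f(x_\ell(t))\,\psi\Big(y_\ell(z)+\sum_{z'\in S_t\cap Z}y_\ell(z')\Big).$$
Set $g_t=1$ elsewhere. Since $\int\psi=0$, this is a density, and $1/2\le g_t\le1+\|f\|_\infty$.

Let $\sigma_\ell$ be the total mass of the armed cells of level $\ell$, and let
$$w(x)=\frac{x^{1-1/k}e^{-x^{1/k}}}{(k-1)!}.$$
Say that the rival is *on* if $|J\sigma_\ell/w(x_\ell(t))-1|\le\eta$ for every active $\ell$. The rival outputs $g_t$ when it is on and $P_0$ otherwise.

**Step 2: Choice of the parameters.** With sums over the active levels and $x_\ell=x_\ell(t)$, define
$$\Gamma_t=\frac1J\sum_\ell w(x_\ell)\int_0^1\Phi\big(1+f(x_\ell)\psi(y)\big)\big(1+\beta Hf(x_\ell)\psi(y)\big)\,dy,$$
$$E_t(\phi,\lambda)=\frac1J\sum_\ell w(x_\ell)\int_0^1\phi\big(\lambda f(x_\ell)\psi(y)\big)\,dy,\qquad\phi\in\{\phi_F,\phi_R\}.$$
Let $a\to0$ and $k,J\to\infty$. Then $(k-1)!\,w(x)\to x/e$ uniformly on $[x_0,x_1]$. The numbers $\log x_\ell$ form a grid of mesh $\log(x_1/x_0)/J$. Also $\Phi(1)=0$, $\Phi'(1)=-1$, and $\phi(u)/u^2$ is smooth and positive. With $C_*=e\,(k-1)!\log(x_1/x_0)/a$, convergence of Riemann sums gives
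$$C_*\Gamma_t\to\mathcal I(f),\qquad C_*\lambda^{-2}E_t(\phi,\lambda)\to\lambda^{-2}\int\phi(\lambda f)\,dx,$$
uniformly in $t$ and in $\lambda\in(0,1]$. The second limit is bounded away from zero.

When the rival is on, the errors $F$ and $R$ of $1+\lambda(g_t-1)$ lie within a factor $1\pm\eta$ of $E_t(\phi_F,\lambda)$ and $E_t(\phi_R,\lambda)$. When it is off, both errors are zero. By Lemma B.1, we can fix $a,k,J$, then $\eta$, and then $\delta>0$, so that the following hold for all $t$ and all training sets:

- $R\le\kappa F$, for all mixtures in case (a) and for the rival itself in case (b);
- $\Gamma_t\le-2\delta$;
- $F(g_t)\ge\delta$ whenever the rival is on.

**Step 3: The held-out score.** Let $\lambda_s$ be the weight of the rival in $\widehat P_s$, so that $\lambda_s=1$ for $s<t_0$. We claim that there are constants $C,c',t_1>0$, independent of $t_0$, with the following property. For each $t\ge t_1$, outside an event of probability at most $Ce^{-c'v_t}$, the rival is on and
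$$\Big|\frac1{v_t}\sum_{z\in V_t}\Phi(g_t(z))-\Gamma_t\Big|\le\frac\delta2+C\max_{s<t}(1-\lambda_s).\tag{6}$$

Every generator gives lanes and labels the same law as $P_0$ does. We may therefore draw in advance the lanes and labels of all points, together with the index sets of all splits. We call this collection the *design*. The colors are then drawn in order of arrival. Write $n=n_t$.

*(i) The rival is on at all relevant iterations.* For active $\ell$ we have $|S_t|\pi_\ell=x_\ell^{1/k}+o(1)$. The binomial formula gives $\mathbb E\sigma_\ell=w(x_\ell)/J+o(1)$. Changing the lane and labels of one point changes $\sigma_\ell$ by $O(1/n)$. By McDiarmid's inequality and a union bound, with probability $1-e^{-\Omega(n)}$ the rival is on at every $s\le t$ with $n_s\ge(x_0/x_1)^{1/k}n$. This range includes all earlier iterations at which a currently active level was active.

*(ii) Reduction to a leave-one-out average.* Let $\ell(i)$ be the currently active level in the lane of point $i$. Let $\xi_i$ indicate that the active cell of $i$ contains exactly $k$ corpus points and that $i$ arrived last among them. In that case, let $s_i$ be the sum of their level-$\ell(i)$ colors. If each corpus point is scored using all the others as the training set, the average score is
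$$A_t=\frac kn\sum_{i\le n}\xi_i\,\Phi\big(1+f(x_{\ell(i)})\psi(s_i)\big).$$
A held-out point receives exactly its leave-one-out score unless another held-out point shares its cell. The number of these exceptions has mean $O(v_t^2/n)=o(v_t)$. It has bounded differences in the lanes and labels of the $v_t$ held-out points. McDiarmid's inequality, together with Hoeffding's inequality for sampling without replacement, shows that the held-out average is within $\delta/4$ of $A_t$ with probability $1-e^{-\Omega(v_t)}$.

*(iii) The law of the checksums.* For a synthetic point $i$, let $t(i)$ be the iteration of its generator. Let $\zeta_i$ indicate that $i$ is synthetic and that the other $k-1$ points of its cell lie in $S_{t(i)}$. Suppose $\xi_i=1$ and the design satisfies (i). Given the design and the earlier colors, $s_i$ has density
$$1+\zeta_i\,\lambda_{t(i)}\,f\big(x_{\ell(i)}(t(i))\big)\,\psi .$$
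By Azuma's inequality, $A_t$ is within $\delta/8$ of the sum of the conditional means of its terms, with probability $1-e^{-\Omega(n)}$. Replacing every $\lambda_{t(i)}$ by $1$ changes this sum by at most $C\max_{s<t}(1-\lambda_s)$. Call the resulting expression $\bar A_t$.

*(iv) Averaging over the design.* The expression $\bar A_t$ is a function of the design alone. It changes by $O(1/n)$ when we change the lane and labels of one point, which affects two cells, or one split, which affects $m_2$ indicators. Uniformly in $i$ and active $\ell$,
$$\Pr\big(\xi_i=1,\ \ell(i)=\ell\big)=\frac1J\binom{i-1}{k-1}\pi_\ell^{k-1}(1-\pi_\ell)^{n-k}=\frac{w(x_\ell)}J\Big(\frac in\Big)^{k-1}+o(1).$$
Given this event, a synthetic point with $i\gtrsim n$ has $\zeta_i=1$ with probability $1-o(1)$, because $v_s=o(n_s)$. Only such indices have a nonzero tilt. Synthetic points make up a fraction $\beta$ of each batch, and
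$$\int_0^1ku^{k-1}f(xu^k)\,du=Hf(x).$$
Hence $\mathbb E\bar A_t=\Gamma_t+o(1)$. McDiarmid's inequality gives $|\bar A_t-\Gamma_t|\le\delta/8$ with probability $1-e^{-\Omega(n)}$. This proves (6).

**Step 4: Induction.** Since $v_t/\log t\to\infty$, we can choose $t_0\ge t_1$ such that $\sum_{t\ge t_0}Ce^{-c'v_t}\le\varepsilon$. For Theorem 3.6, we also require $Cc/(\delta v_t)\le\delta/2$ for all $t\ge t_0$. Work on the event that the claim of Step 3 holds for every $t\ge t_0$.

Suppose that $C\max_{s<t}(1-\lambda_s)\le\delta/2$, as is true at $t=t_0$. Then (6) gives
$$\sum_{z\in V_t}\Phi(g_t(z))\le-\delta v_t.\tag{7}$$
For selection, (7) says that the rival has larger held-out likelihood than $P_0$, so $\lambda_t=1$.

For mixing, the weight $\omega=1-\lambda_t$ of $P_0$ solves
$$\sum_{z\in V_t}\frac{1-g_t(z)}{(1-\omega)g_t(z)+\omega}+\frac c\omega-\frac c{1-\omega}=0 .$$
The sum is nonincreasing in $\omega$, and at $\omega=0$ it is the left side of (7). Hence $1-\lambda_t\le c/(\delta v_t)$.

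In both cases the induction continues and $\lambda_t\to1$. Since $g_t$ is uniformly bounded above and away from zero, Step 2 gives $\liminf_tF(\widehat P_t)\ge\delta$. ∎

## C. Chronological Hold-out: Theoretical Details and Proof

We prove Theorem 4.2. By (2), all the risks $\mathbb EF(\widehat P_s)$ are finite. Fix a large $t$ and drop the subscript from $v_t,w_t,K_t$. Put $N=v+Kc\ge4$ and $\eta=\alpha/(4\log N)$. Given the seeds, the candidates and the oracle mixture $q$ are determined before any point of $V_t$ arrives.

**Step 1: Discretization.** The fitted weights are at least $1/N$. Round them up to multiples of $N^{-2}$. The resulting vector $\tilde\lambda$ lies in a fixed grid of at most $N^{2K}$ positive vectors, and $\widehat p_t\le p_{t,\tilde\lambda}\le(1+1/N)\widehat p_t$. By (2), the function $r=q/p_{t,\tilde\lambda}$ satisfies
$$r\le N,\qquad\sum_{z\in V_t}r(z)\le N,\qquad\int\log r\,dP_0\ge F(\widehat P_t)-F_t^*-\frac1N.\tag{8}$$

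**Step 2: A forward martingale bound.** Put $y=r/(1-\eta+\eta r)$. Let $\mu_i$ be the conditional law of the $i$-th held-out point $z_i$ given the past, and let $\bar\mu=v^{-1}\sum_i\mu_i$. For each fixed grid vector,
$$\int\frac{d\mu_i}{1-\eta+\eta r}=1-\frac\eta{1-\eta}\Big(\int y\,d\mu_i-1\Big).$$
Using $1-x\le e^{-x}$ and conditioning successively, we get $\mathbb Ee^W\le1$ for
$$W=\frac{\eta v}{1-\eta}\Big(\int y\,d\bar\mu-1\Big)-\sum_i\log\big(1-\eta+\eta r(z_i)\big).$$
The expected maximum of $W$ over the grid is therefore at most $2K\log N$. At $\tilde\lambda$, the last sum is at most $\eta Kc$, by (8). Hence
$$\frac1{1-\eta}\,\mathbb E\Big[\int y\,d\bar\mu-1\Big]\le\frac{Kc+8K\alpha^{-1}\log^2N}{v}.\tag{9}$$

**Step 3: Passing to KL error.** We claim that, for $0<r\le N$,
$$\alpha(y-1)+\beta\log y\ge(1-\eta)\log r.\tag{10}$$
Regard the difference of the two sides as a function of $y$, using $r=(1-\eta)y/(1-\eta y)$. It vanishes at $y=1$ and has derivative
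$$(y-1)\Big(\frac{\alpha-\eta}{y}-\frac{\eta^2}{1-\eta y}\Big).$$
The second factor is nonnegative for $y\le1/(2\eta)$, which proves (10) in that range. For larger $y$ we have $\alpha(y-1)\ge\alpha/(4\eta)=\log N$, so (10) holds there too.

Now $\bar\mu=\alpha P_0+\frac\beta w\sum_{s=t-w}^{t-1}\widehat P_s$. By $x-1\ge\log x$ and Jensen's inequality,
$$\int y\,d\widehat P_s-1\ge\int\log y\,dP_0-F(\widehat P_s).$$
Together with (10), this gives
$$\int y\,d\bar\mu-1\ge(1-\eta)\int\log r\,dP_0-\frac\beta w\sum_{s=t-w}^{t-1}F(\widehat P_s).$$

**Step 4: The recursion.** Put $e_t=\mathbb EF(\widehat P_t)$, and note that $\beta/(1-\eta)\le1-\alpha/2$. Combining the last display with (8) and (9), we obtain, for all large $t$,
$$e_t\le\Big(1-\frac\alpha2\Big)\max_{(1-\alpha/4)t\le s<t}e_s+C_{\alpha,c}\,\epsilon_t .$$
If $\epsilon_t\to0$, this shows first that $(e_t)$ is bounded and then that $\limsup e_t\le(1-\alpha/2)\limsup e_t$. Thus $e_t\to0$.

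If $\epsilon_t\lesssim t^{-p}$ with $p\le1$, then $(1-\alpha/2)(1-\alpha/4)^{-p}<1$. Induction gives $e_t\le At^{-p}$ for a sufficiently large constant $A$. ∎
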